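# Worst-Case Guarantees for Matching Problems without Lifting

Claude

*Autonomous unpublished manuscript*

## Abstract

Lifted semidefinite programs (SDPs) are accurate relaxations of matching problems, but they square the number of variables. Relaxations in the original variables, such as DS++, scale well, but can report zero on instances where almost every constraint must be violated.

We construct a convex relaxation in the original variables that has worst-case guarantees of the semidefinite type. Its coefficients come from an arbitrary local minimum of an attraction–repulsion energy in logarithmic dimension. No initialization, spectral gap or random model is assumed.

Suppose that the best solution violates an ε fraction of the constraints. For consistent matching of shapes with $k$ points, on any graph of shapes, we find permutations with error $O(\delta\log(2/\delta))$, where $\delta=\min\{1,\sqrt{\varepsilon\log k}\}$. Under the Unique Games Conjecture this is optimal up to the factor $\log(2/\delta)$. For two meshes with $n$ half-edges, and more generally two families of permutations, we find a bijection with error $O((\varepsilon\log n)^{1/6})$. For unique games we obtain the optimal error $O(\sqrt{\varepsilon\log k})$ without solving an SDP. In each bound, ε is increased by an inverse polynomial tolerance.

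## 1 Introduction

A quadratic matching problem on $n$ points has $n^2$ unknowns. The SDP of Kezurer et al. [2015] replaces them by $n^4$ unknowns and is often exact in experiments. Dym, Maron and Lipman [2017] showed that part of this SDP can be solved in the original unknowns. Their relaxation, DS++, dominates the spectral and doubly stochastic (DS) relaxations, and they closed by asking for scalable relaxations whose accuracy approaches that of the full SDP.

Dominating another relaxation gives no bound on the error of the final permutation. We therefore study a worst-case form of their problem.

**Question:** Can a method that never forms the lifted variable turn every instance with a small SDP value into a permutation with a small energy?

We show that it can, for energies in which each match predicts the matches of its neighbors. DS++ strengthens the DS relaxation by one number, an eigenvalue. We compute a separate cost for every candidate match. These costs come from a nonconvex problem, and every local minimum of that problem gives costs that are valid for all SDP solutions at once.

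There are three contributions.

1. We give an unlifted convex relaxation whose value bounds the optimum from both sides.
2. We give projections onto permutations with worst-case error bounds. For multi-matching, vanishing error can be guaranteed when $\varepsilon\log k\to0$ and, under the Unique Games Conjecture (UGC), only then.
3. We reach the optimal guarantee for unique games by local minimization followed by a convex program in the original variables.

## 2 Previous work

**Unlifted relaxations.** The spectral relaxation [Leordeanu and Hebert 2005] and the DS relaxation [Aflalo et al. 2015] were tightened by DS++ and then by DS* [Bernard et al. 2018]. Recovery guarantees for such relaxations assume generic or random inputs; see Massoulié et al. [2026] for recent results.

**Multi-matching.** Spectral, semidefinite and message-passing methods have been analyzed under random models or conditions on the cycles of the graph [Huang and Guibas 2013; Pachauri et al. 2013; Lerman and Shi 2019; Ling 2020]. The worst-case inequality of Bandeira et al. [2013], for orthogonal matrices, depends on a spectral gap. Lindsey and Shi [2025] give fast SDP solvers. We know of no earlier guarantee for full permutations on arbitrary graphs with polylogarithmic dependence on $k$.

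**Approximate isomorphism.** For general graphs this problem is hard under an assumption on random 3XOR [O'Donnell et al. 2014]. Bounded-degree planar graphs can be handled by cutting them into small pieces [Newman and Sohler 2013]. Our pairwise result needs no such decomposition.

**Unique games.** Charikar et al. [2006] round an SDP with error $O(\sqrt{\varepsilon\log k})$, which is optimal under the UGC [Khot et al. 2007]. Linear programming gives a bound that depends on the number of vertices [Gupta and Talwar 2006]. Spectral algorithms treat Max-Cut [Trevisan 2012] and linear equations, with a loss polynomial in $k$ [Li et al. 2019]. Our Lemma 2 and Section 6 adapt the rounding of Charikar et al. and the orthogonal separators of Chlamtáč et al. [2006].

**Low-rank landscapes.** Testing a local minimum against random tangent vectors built from an SDP solution is due to Mei et al. [2017]; see also McRae and Boumal [2024]. For orthogonal blocks of size $k$, these results need dimension at least $k$. We use dimension logarithmic in $k$, and compare with SDP solutions whose vectors have arbitrary lengths. Our energy resembles the alignment and uniformity losses of Wang and Isola [2020].

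**Stable assignments.** Lemma 3 is a form of history-independent hashing [Blelloch and Golovin 2007; Berger et al. 2022]. Its logarithmic loss is nearly necessary for that subproblem [Kuszmaul 2023]. The walks in Lemma 4 are a fractional version of the cancellation argument of Garsia and Milne [1981].

## 3 Approach

**Motivation.** We treat two problems over permutations.

In *multi-matching*, every shape has $k\ge2$ points. The shapes form a graph with edge weights $\omega_e$ summing to 1. Each edge $e=(u,v)$ carries a bijection $\pi_e$ from the points of $u$ to those of $v$, and we call each pair $\{i,\pi_e(i)\}$ a *link*. We must label the points of every shape bijectively by $[k]$. The energy is
$$\sum_e\omega_e\cdot(\text{fraction of the links of }e\text{ whose ends have different labels}).$$

In *pairwise matching*, we are given permutations $a_s,b_s$ of $[n]$, with weights $\omega_s$ summing to 1. The energy of a permutation $\pi$ with matrix $X$ is
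$$\frac1n\sum_s\omega_s\,\#\{i:\pi(a_si)\ne b_s\pi(i)\}=\frac1{2n}\sum_s\omega_s\|A_sX-XB_s\|_F^2 ,$$
where $A_s,B_s$ are the matrices of $a_s,b_s$. This is the convex graph matching energy for edge-colored graphs in which every color is a permutation. A closed oriented mesh is such a graph on its half-edges, with colors "next" and "opposite".

**Problem statement.** Both problems have the following form. There is a set $V$ of candidates, with symmetric weights $w_{pq}\ge0$, masses $\mu_p\in[0,1]$, a symmetric conflict relation $p\mathbin\#q$ between distinct candidates, and a polytope $\mathcal K\subseteq[0,1]^V$. We assume that:

- each candidate has at most $k$ conflicts, and conflicting candidates have equal masses;
- $\sum_qw_{pq}\le\mu_p$ for all $p$;
- $\sum_p\mu_pX_p=1$ for all $X\in\mathcal K$.

For $A\subseteq V$, let $E(A)$ be the total weight of the pairs $\{p,q\}$ with exactly one member in $A$. Our benchmark is the SDP value
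$$\varepsilon=\min\Big\{\sum_{\{p,q\}}w_{pq}\|y_p-y_q\|^2:\ y_p\perp y_q\text{ if }p\mathbin\#q,\quad(\|y_p\|^2)_p\in\mathcal K\Big\}.\tag{1}$$

For multi-matching, the candidates are the points, and points of the same shape conflict. Each link of $e$ adds $\omega_e/2k$ to the weight of its pair. We put $\nu_u=\frac12\sum_{e\ni u}\omega_e$, give each point of $u$ mass $\nu_u/k$, and take $\mathcal K=\{\mathbf 1\}$. Sending each point to the basis vector of its label shows that ε is at most the optimum.

For pairwise matching, $V=[n]^2$, and two candidates conflict if they share a row or a column. Write $sp=(a_si,b_sj)$ for $p=(i,j)$. Each $(p,s)$ adds $\omega_s/2n$ to the weight of $\{p,sp\}$. We take $k=2n$, $\mu_p=1/n$, and the doubly stochastic matrices as $\mathcal K$. Then
$$E(A)=\frac1n\sum_s\omega_s\,\#\{p\in A:sp\notin A\},\tag{2}$$
which is the pairwise energy when $A$ is a permutation. Again ε is at most the optimum.

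### 3.1 Convex relaxation

Fix a tolerance $0<\eta\le1/2$ and set
$$d=1+\lceil16\ln(8k/\eta)\rceil,\qquad\beta=(d-1)/4 .$$
Give each candidate a unit vector $z_p\in\mathbb R^d$, and write $c_{pq}=\langle z_p,z_q\rangle$. On this product of spheres consider
$$F(z)=\sum_{\{p,q\}}w_{pq}(1-c_{pq})+\frac4\beta\sum_{\{p,q\}:\,p\#q}\mu_p\exp\big(\beta(c_{pq}-\tfrac12)\big).\tag{3}$$
Call $z$ *stable* if the Riemannian Hessian of $F$ at $z$ has no eigenvalue below $-\eta/(2|V|)$. Every local minimum is stable, and a stable point can be found in polynomial time (Section 5).

Call $p$ *crowded* if $c_{pq}>1/2$ for some $q\mathbin\#p$. The cost of $p$ is
$$\ell_p=\frac12\sum_qw_{pq}(1-c_{pq})+\mu_p\mathbf 1[p\text{ is crowded}].$$
The next lemma is the basis of the method. All four lemmas are proved in Appendix A.

**Lemma 1.** *If $z$ is stable, then every feasible point $y$ of (1) satisfies*
$$\sum_p\|y_p\|^2\ell_p\le\sum_{\{p,q\}}w_{pq}\|y_p-y_q\|^2+\eta .$$

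The energy (3) does not involve $\mathcal K$ and does not know which candidates belong to a good solution. Nevertheless, the candidates of every good solution receive small costs. We select among them by solving
$$\rho=\min_{X\in\mathcal K}\ \sum_{\{p,q\}}w_{pq}\big(\sqrt{X_p}-\sqrt{X_q}\big)^2+\sum_p\ell_pX_p .\tag{4}$$
This program is convex because $\sqrt{X_pX_q}$ is concave. Substitute $X_p=\|y_p\|^2$ for an optimal $y$. The triangle inequality and Lemma 1 give
$$\rho\le2\varepsilon+\eta.\tag{5}$$

### 3.2 Projection

Let $X$ solve (4). Fix $\theta\ge1$, and let α be the probability that a standard normal variable exceeds θ. Draw a standard Gaussian $g\in\mathbb R^d$ and an independent uniform $r\in[0,1]$, and put
$$A=\{p:\langle g,z_p\rangle\ge\theta\text{ and }X_p\ge r\}.$$

**Lemma 2.** *The crowded candidates satisfy $\sum_{p\text{ crowded}}\mu_pX_p\le\rho$. Moreover:*

1. $\Pr[p\in A]=\alpha X_p$.
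2. *If $p$ is not crowded, then $A$ contains both $p$ and a candidate conflicting with $p$ with probability at most $\alpha X_p\,k\exp(-\theta^2/6)$.*
3. $\mathbb E\,E(A)\le5\alpha\theta\sqrt\rho$.

Thus $A$ is nearly conflict-free and has a small boundary. It remains to assemble such sets into permutations.

**Multi-matching.** Take $\theta^2=6\ln(2k)$ and independent copies $A_1,A_2,\dots$ of $A$. The *code* of an uncrowded point is the first $t$ for which it is the only point of its shape in $A_t$. Each crowded point gets a private code. Every shape now has $k$ distinct codes.

Order all codes, and give each an independent uniformly random ranking of $[k]$, shared by all shapes. Within each shape, the codes in order take their favorite unused label.

**Lemma 3.** *If two sets $C,C'$ of $k$ codes satisfy $|C\setminus C'|=j\ge1$, then the expected number of common codes that receive different labels is at most $2j\ln(3k/j)$.*

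**Pairwise matching.** Take $\eta=1/n$ and $\theta^2=6\ln(2n^2)$. Delete from $A$ every member that conflicts with another member. What remains is a partial matching. Let $\lambda_\sigma$ be the probability that it equals σ, divided by α. Put
$$\delta=5\theta\sqrt\rho+\rho+1/n .\tag{6}$$

Adding such matchings greedily may get stuck with a constant fraction of the rows unmatched. We therefore compose them along alternating walks.

Let $M$ be the current partial matching, with free rows $I$ and free columns $J$. A *walk* starts at a free row. At row $i$ it chooses each σ that covers $i$ with probability $\lambda_\sigma$, and dies with the remaining probability. It then moves to column $j=\sigma(i)$. If $j$ is free, the walk succeeds. Otherwise it continues from row $M^{-1}(j)$.

A successful walk gives a word $W=(\sigma_1,\dots,\sigma_m)$. Its *piece* is
$$\tau_W=\big(\sigma_mM^{-1}\sigma_{m-1}\cdots M^{-1}\sigma_1\big)\cap(I\times J),$$
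a partial matching of free rows to free columns.

To decide which pieces to keep, we track edges. The source edge $(i,s)$ joins $i$ to $a_si$ and has weight $\omega_s$. It is

- *preserved* if both ends are matched and $M(a_si)=b_sM(i)$,
- *open* if both ends are free,
- *lost* otherwise.

Target edges $(j,s)$ are classified in the same way using $M^{-1}$. Let $L_1$ and $L_2$ be the weights of the lost source and target edges, and put $\Lambda=2\delta n+L_1+L_2$. Let $\operatorname{loss}(\tau)$ be the weight of all edges that are open for $M$ and lost for $M\cup\tau$.

The *completion procedure* starts from $M=\emptyset$. While $|I|\ge\delta^{1/3}n$, it runs a walk from a uniformly random free row. If the walk succeeds, it adds the piece τ to $M$ provided that
$$\frac{\operatorname{loss}(\tau)}{|\tau|}\le\frac{2(1+\gamma)\Lambda}{|I|-\delta n},\qquad\gamma=\frac1{2+\ln(2\delta^{-1/3})}.\tag{7}$$
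At the end it matches the free rows arbitrarily. If $\delta>1/3$, it returns any permutation.

**Lemma 4.** *Let $1/n\le\delta\le1/3$. Suppose that $\sum_\sigma\lambda_\sigma\mathbf 1_\sigma$ has row and column sums at most 1 and total sum at least $(1-\delta)n$, and that $\sum_\sigma\lambda_\sigma E(\sigma)\le\delta$. Then the completion procedure takes polynomially many walk steps in expectation, and returns a permutation of energy $O(\delta^{1/3})$.*

> **Algorithm 1**
> 1. Find any stable point $z$ of (3) and compute the costs $\ell_p$.
> 2. Solve the convex program (4).
> 3. Project, using codes for multi-matching and the completion procedure for pairwise matching.

**Theorem 1.** *Algorithm 1 runs in expected time polynomial in the input size and $1/\eta$. Whichever stable point it finds, the following bounds hold with absolute constants.*

*(a) For multi-matching, the expected energy of the output is $O(\delta\log(2/\delta))$, where $\delta=\min\{1,\sqrt{(\varepsilon+\eta)\log k}\}$.*

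*(b) For pairwise matching, the energy of the output is $O\big(((\varepsilon+1/n)\log n)^{1/6}\big)$.*

*Both bounds also hold with ρ in place of ε.*

*Proof.* By (5) it suffices to prove the bounds with ρ. Section 5 treats the running time.

(a) Call a link *broken* if its ends have different codes, and let $f_e$ be the broken fraction of the links of $e$. Links with a crowded end contribute at most $2\rho$ to $\sum_e\omega_ef_e$.

Consider a link of $e=(u,v)$ with uncrowded ends. For each end there is the event that it is the only point of its shape in $A$. By Lemma 2, each of these two events has probability at least $\alpha/2$. The link is broken only if exactly one of them occurs at the first time that either does. So it is broken with probability at most $(2/\alpha)\Pr[\text{exactly one occurs}]$.

For a given $A$, exactly one event occurs for at most two links of $e$, and for none unless $A$ separates the ends of some link of $e$. Summing over links and edges gives
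$$\mathbb E\sum_e\omega_ef_e\le2\rho+\frac2\alpha\cdot2\cdot2\,\mathbb E\,E(A)\le2\rho+40\theta\sqrt\rho .$$

At most $kf_e$ codes of $u$ are missing from $v$. By Lemma 3, the expected violated fraction on $e$, given the codes, is at most
$$f_e+2f_e\ln(3/f_e)\le3f_e\ln(3/f_e).$$
This function is increasing and concave on $[0,1]$, so Jensen's inequality proves (a).

(b) Let σ be the partial matching obtained from $A$. Since $\sigma\subseteq A$, we have $\sum_\sigma\lambda_\sigma\mathbf 1_\sigma\le X$ entrywise. Here $k\exp(-\theta^2/6)=1/n$, so Lemma 2 gives
$$\alpha^{-1}\,\mathbb E|A\setminus\sigma|\le n\rho+1 .$$
By (2), $E(\sigma)\le E(A)+|A\setminus\sigma|/n$. Hence the hypotheses of Lemma 4 hold with the δ of (6), unless $\delta>1/3$, in which case the claim is trivial. ∎

## 4 Comparison with other relaxations

We now compare (4) with the SDP, with DS++, and with all polynomial-time algorithms.

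**Theorem 2.**

1. *For pairwise matching, $(\rho-\eta)/2$ is at most the value of the SDP of Kezurer et al. Conversely, the optimum is $O\big(((\rho+1/n)\log n)^{1/6}\big)$.*
2. *There are pairwise instances with optimum $1-1/n$ on which DS++ has value 0.*
3. *Assume the UGC, and fix $k\ge3$ and $0<\varepsilon<1$. Given a multi-matching instance with optimum at most ε, it is NP-hard to find labels of energy below $c\min\{1,\sqrt{\varepsilon\log k}\}$, where $c>0$ is absolute.*

*Proof.* 1. A feasible matrix $Y$ of that SDP is positive semidefinite and vanishes on conflicting pairs. Its constraints $Y_{pp}\le X_p$ and $\operatorname{tr}Y=n$ force $Y_{pp}=X_p$, where $X$ is doubly stochastic. Its Gram vectors are therefore feasible for (1), with the same objective value. Apply (5) and Theorem 1(b).

2\. Use one color. Let $a$ be the identity, and let $b$ fix 1 and cycle the other $n-1\ge2$ points. Every permutation has energy $1-1/n$. The quadratic energy is convex and vanishes at two distinct doubly stochastic matrices: the uniform one, and the one with $X_{11}=1$ that is uniform on the remaining block. So its least eigenvalue on the doubly stochastic subspace is 0. DS++ then coincides with the DS relaxation and has value 0.

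3\. Let $G,G'$ be standard normal variables with correlation $1-\varepsilon$, and define $t$ by $\Pr[G\ge t]=1/k$. We use the following theorem of Khot et al. [2007], which relies on Mossel et al. [2010]. Consider weighted systems of equations $x_u-x_v\equiv h_e\pmod k$. Under the UGC, for every $\zeta>0$, it is NP-hard to distinguish systems in which a fraction $1-\varepsilon+\varepsilon/k-\zeta$ can be satisfied from systems in which at most $\Pr[G'\ge t\mid G\ge t]+\zeta$ can be satisfied.

Regard each equation as a cyclic shift $\pi_e$ between two copies of $\mathbb Z_k$. An assignment $x$ gives labels $i\mapsto i-x_u$, whose energy is the violated weight of $x$. Conversely, given labels, the points carrying a uniformly random label form an assignment whose expected violated weight is the energy. The two optima are therefore equal.

Write $G'=(1-\varepsilon)G+\sqrt{2\varepsilon-\varepsilon^2}\,H$ with $H$ an independent standard normal variable. Given $G\ge t$, we have $G\le t+\sqrt\varepsilon$ with probability at least $1-\exp(-t\sqrt\varepsilon)$. If also $H<-1$, then $G'<t$. Since $t=\Theta(\sqrt{\log k})$, the claim follows by taking ζ small. ∎

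## 5 Implementation details

**Finding a stable point.** Put $\xi=\eta/(2|V|)$. Since $\exp(\beta/2)=O((k/\eta)^2)$, both $F$ and its third derivatives along unit-speed geodesics are bounded by some $K$ polynomial in $|V|$ and $1/\eta$.

At an unstable point, an approximate eigenvector computation gives a unit tangent vector of curvature at most $-\xi/2$. Choose its sign so that the first derivative is nonpositive. A step of length $\xi/K$ then lowers $F$ by at least $\xi^3/(12K^2)$. As $F\ge0$, polynomially many steps suffice.

**Cost.** The embedding has $O(Nk\log(k/\eta))$ coordinates for $N$ shapes, and $O(n^2\log n)$ for a pair. For a pair with a bounded number of colors, a Hessian–vector product takes $O(n^3\log n)$ operations.

It is enough to solve (4) to additive accuracy η and use the attained value as ρ in the projection. This changes only constants. For multi-matching, $\mathcal K$ is a point and there is nothing to solve.

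**Sampling.** For multi-matching, $\alpha\ge(2k)^{-3}/(6\theta)$, so polynomially many sets $A_t$ produce all codes in expectation.

For a walk step at row $i$, draw $j$ with probability $X_{ij}$, and then draw $(g,r)$ conditioned on $(i,j)\in A$. The walk dies if $(i,j)$ is deleted from $A$. This selects each σ covering $i$ with probability exactly $\lambda_\sigma$.

## 6 Generalizations

**Unique games.** Suppose that we must choose one point in every shape, and that $e=(u,v)$ is satisfied when $\pi_e$ maps the choice at $u$ to the choice at $v$. This is a unique game with $k$ labels. It includes finding a map, not necessarily injective, between two meshes.

Keep the candidates and conflicts of multi-matching. Give the links of $e$ weight $\omega_e/2$ and the points of $u$ mass $\nu_u$. Let $\mathcal K$ be the product of probability simplices, one for each shape. Then ε is at most the least violated weight.

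**Theorem 3.** *From any stable point of (3) and a solution of (4), one obtains in expected polynomial time an assignment of expected violated weight $O(\sqrt{(\varepsilon+\eta)\log k})$.*

*Proof.* Take $\theta^2=6\ln(2k)$. Call $u$ *bad* if its crowded points have total $X$-value above $1/2$. By Lemma 2, $\sum_{u\text{ bad}}\nu_u\le2\rho$, so the edges meeting bad shapes have weight at most $4\rho$. Choose arbitrarily at bad shapes.

Every other shape meets $A$ in exactly one point with probability at least $\alpha/4$. It chooses that point in the first set $A_t$ for which this happens.

Take an edge between two such shapes, and consider the first time either of them chooses. If $A_t$ separates no link of the edge, both choose at that time and the edge is satisfied. Its violation probability is thus at most $4/\alpha$ times the expected number of its links separated by $A$. The expected violated weight is therefore at most
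$$4\rho+\frac8\alpha\,\mathbb E\,E(A)\le4\rho+40\theta\sqrt\rho .$$
Now apply (5). ∎

## 7 Conclusions

Any local minimum of (3) supplies costs that turn an unlifted convex program into a relaxation with worst-case guarantees. The guarantee is optimal under the UGC for unique games, and has the optimal threshold for multi-matching.

The results have limits. They concern energies in which each match predicts its neighbors, and do not cover general Gromov–Wasserstein energies. The value (4) need not equal that of the SDP. Our iteration bound is a large polynomial, and we report no experiments. We do not know whether the factor $\log(2/\delta)$ in Theorem 1(a) is needed, or whether the exponent $1/6$ in Theorem 1(b) can be raised to $1/2$.

## References

- Aflalo, Y., Bronstein, A., Kimmel, R. 2015. On convex relaxation of graph isomorphism. *PNAS*.
- Bandeira, A., Singer, A., Spielman, D. 2013. A Cheeger inequality for the graph connection Laplacian. *SIAM J. Matrix Anal. Appl.*
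- Berger, A., Kuszmaul, W., Polak, A., Tidor, J., Wein, N. 2022. Memoryless worker-task assignment with polylogarithmic switching cost. *ICALP*.
- Bernard, F., Theobalt, C., Moeller, M. 2018. DS\*: Tighter lifting-free convex relaxations for quadratic matching problems. *CVPR*.
- Blelloch, G., Golovin, D. 2007. Strongly history-independent hashing with applications. *FOCS*.
- Charikar, M., Makarychev, K., Makarychev, Y. 2006. Near-optimal algorithms for unique games. *STOC*.
- Chlamtáč, E., Makarychev, K., Makarychev, Y. 2006. How to play unique games using embeddings. *FOCS*.
- Dym, N., Maron, H., Lipman, Y. 2017. DS++: A flexible, scalable and provably tight relaxation for matching problems. arXiv:1705.06148.
- Garsia, A., Milne, S. 1981. A Rogers–Ramanujan bijection. *J. Combin. Theory A*.
- Gupta, A., Talwar, K. 2006. Approximating unique games. *SODA*.
- Huang, Q., Guibas, L. 2013. Consistent shape maps via semidefinite programming. *Comput. Graph. Forum*.
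- Kezurer, I., Kovalsky, S., Basri, R., Lipman, Y. 2015. Tight relaxation of quadratic matching. *Comput. Graph. Forum*.
- Khot, S., Kindler, G., Mossel, E., O'Donnell, R. 2007. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM J. Comput.*
- Kuszmaul, W. 2023. Strongly history-independent storage allocation: New upper and lower bounds. *FOCS*.
- Leordeanu, M., Hebert, M. 2005. A spectral technique for correspondence problems using pairwise constraints. *ICCV*.
- Lerman, G., Shi, Y. 2019. Robust group synchronization via cycle-edge message passing. arXiv:1912.11347.
- Li, H., Sun, H., Zanetti, L. 2019. Hermitian Laplacians and a Cheeger inequality for the Max-2-Lin problem. *ESA*.
- Lindsey, M., Shi, Y. 2025. Fast entropy-regularized SDP relaxations for permutation synchronization. arXiv:2506.20191.
- Ling, S. 2020. Near-optimal performance bounds for orthogonal and permutation group synchronization via spectral methods. arXiv:2008.05341.
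- Massoulié, L., Varma, S. M., Vassaux, L., Waldspurger, I. 2026. Phase transition in convex relaxations for graph alignment. arXiv:2606.15581.
- McRae, A., Boumal, N. 2024. Benign landscapes of low-dimensional relaxations for orthogonal synchronization on general graphs. *SIAM J. Optim.*
- Mei, S., Misiakiewicz, T., Montanari, A., Oliveira, R. 2017. Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. *COLT*.
- Mossel, E., O'Donnell, R., Oleszkiewicz, K. 2010. Noise stability of functions with low influences: Invariance and optimality. *Ann. of Math.*
- Newman, I., Sohler, C. 2013. Every property of hyperfinite graphs is testable. *SIAM J. Comput.*
- O'Donnell, R., Wright, J., Wu, C., Zhou, Y. 2014. Hardness of robust graph isomorphism, Lasserre gaps, and asymmetry of random graphs. *SODA*.
- Pachauri, D., Kondor, R., Singh, V. 2013. Solving the multi-way matching problem by permutation synchronization. *NIPS*.
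- Trevisan, L. 2012. Max cut and the smallest eigenvalue. *SIAM J. Comput.*
- Wang, T., Isola, P. 2020. Understanding contrastive representation learning through alignment and uniformity on the hypersphere. *ICML*.

## A Proofs

**Proof of Lemma 1.** Write $m_p=\|y_p\|^2$ and $P_p=I-z_pz_p^T$. Let Ξ be a matrix with $d$ rows and independent standard normal entries. Put $v_p=P_p\Xi y_p$, which is tangent to the sphere at $z_p$. With $c=c_{pq}$,
$$\mathbb E\|v_p\|^2=(d-1)m_p,\qquad\mathbb E\langle v_p,v_q\rangle=\langle y_p,y_q\rangle\operatorname{tr}(P_pP_q)=\langle y_p,y_q\rangle(d-2+c^2).$$
Move every $z_p$ along the geodesic with velocity $v_p$. At time zero,
$$\dot c=\langle v_p,z_q\rangle+\langle z_p,v_q\rangle,\qquad\ddot c=2\langle v_p,v_q\rangle-(\|v_p\|^2+\|v_q\|^2)c .$$

For the attraction terms, substitute $2\langle y_p,y_q\rangle=m_p+m_q-\|y_p-y_q\|^2$. This gives
$$\begin{aligned}-\mathbb E\ddot c&=(d-2+c^2)\|y_p-y_q\|^2-(m_p+m_q)(1-c)(d-2-c)\\&\le(d-1)\Big[\|y_p-y_q\|^2-\tfrac12(m_p+m_q)(1-c)\Big],\end{aligned}\tag{8}$$
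because $d-2-c\ge d-3\ge(d-1)/2$.

For a conflicting pair, $y_p\perp y_q$, so $v_p$ and $v_q$ are independent. Hence
$$\mathbb E\dot c^{\,2}=(m_p+m_q)(1-c^2),\qquad\mathbb E\ddot c=-4\beta(m_p+m_q)c .$$
The expected second derivative of $\frac4\beta\exp(\beta(c-\frac12))$ is therefore
$$(d-1)(m_p+m_q)\psi(c),\qquad\psi(c)=(1-c^2-4c)\exp\big(\beta(c-\tfrac12)\big).\tag{9}$$
We have $\psi\le-1$ for $c>1/2$, and $\psi\le0$ for $1/4\le c\le1/2$. For $c<1/4$, the choice of $d$ gives $\psi\le4\exp(-\beta/4)\le\eta/(2k)$. Thus
$$\sum_{q:\,q\#p}\psi(c_{pq})\le\frac\eta2-\mathbf 1[p\text{ is crowded}].$$

Sum (8) and (9) with their weights. Conflicting candidates have equal masses and $\sum_p\mu_pm_p=1$, so
$$\frac{\mathbb E\operatorname{Hess}F[v,v]}{d-1}\le\sum_{\{p,q\}}w_{pq}\|y_p-y_q\|^2-\sum_pm_p\ell_p+\frac\eta2 .$$
By stability and $m_p\le1$, the left side is at least $-\eta/2$. ∎

**Proof of Lemma 2.** The bound on crowded candidates follows from the definition of $\ell_p$, and part 1 from the independence of $g$ and $r$.

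For part 2, let $q\mathbin\#p$. Then $\|z_p+z_q\|^2\le3$. If both candidates pass the Gaussian threshold, then $\langle g,z_p+z_q\rangle\ge2\theta$. Write $\bar\Phi$ for the normal tail. Since $\bar\Phi(x)\exp(x^2/2)$ is decreasing, this event has probability at most
$$\bar\Phi(2\theta/\sqrt3)\le\alpha\exp(-\theta^2/6).$$
Multiply by $\Pr[r\le X_p]$ and sum over $q$.

For part 3, project $g$ onto a plane containing $z_p$ and $z_q$. The projection has length at least θ with probability $\exp(-\theta^2/2)$. Given its length, the directions that pass the two thresholds form two equal arcs, offset by the angle between $z_p$ and $z_q$. This angle is at most $\frac\pi2\|z_p-z_q\|$. So exactly one threshold is passed with probability at most
$$\tfrac12\|z_p-z_q\|\exp(-\theta^2/2)\le3\alpha\theta\|z_p-z_q\| .$$
Here we used $\exp(-\theta^2/2)\le\sqrt{2\pi}(\theta+1/\theta)\alpha\le6\theta\alpha$. It follows that
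$$\alpha^{-1}\mathbb E\,E(A)\le\sum_{\{p,q\}}w_{pq}|X_p-X_q|+3\theta\sum_{\{p,q\}}w_{pq}\frac{X_p+X_q}2\|z_p-z_q\| .$$

We have $\sum_{\{p,q\}} w_{pq}(X_p+X_q)\le\sum_p\mu_pX_p=1$, and
$$\sum_{\{p,q\}}w_{pq}\frac{X_p+X_q}2\|z_p-z_q\|^2\le2\sum_p\ell_pX_p\le2\rho .$$
By Cauchy–Schwarz, the two sums in the bound on $\alpha^{-1}\mathbb E\,E(A)$ are at most $\sqrt{2\rho}$ and $\sqrt\rho$. Finally, $\sqrt2+3\theta\le5\theta$. ∎

**Proof of Lemma 3.** Run the two labelings together, processing $C\cup C'$ in order. Let $U$ and $U'$ be the sets of unused labels. A code belonging to only one of $C,C'$ increases $|U\triangle U'|$ by at most 1.

Consider a common code and its favorite label in $U\cup U'$. If that label lies in $U\cap U'$, both runs take it. Otherwise one run removes it from $U\triangle U'$, and the other run adds at most one element. So common codes never increase $|U\triangle U'|$, which stays at most $2j$.

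The ranking of a code is independent of the earlier choices. A common code therefore gets different labels with probability at most $\min\{1,2j/|U|\}$. Different common codes see different values of $|U|\in[k]$, and
$$\sum_{h=1}^k\min\{1,2j/h\}\le2j\ln(3k/j).\qquad∎$$

**Proof of Lemma 4.** Fix $M$ with $|I|\ge\delta^{1/3}n$, and put $D=|I|-\delta n$. Since $\delta\le1/3$, we have $D\ge|I|/2$. For a word $W$, let $\lambda_W$ be the product of the weights of its letters. The walk from $i\in I$ succeeds with word $W$ with probability $\lambda_W$ if $\tau_W$ covers $i$, and with probability 0 otherwise.

*Step 1: congestion.* Start one walk from every free row. We claim that each row and each column is visited at most once in expectation, counting all walks together.

Truncate the walks and use induction on their length. A free row is visited once. If all rows satisfy the bound, so do all columns, because the column sums are at most 1. Each visit to a matched row follows a visit to its partner column, so the bound passes to the next length.

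The expected total length is therefore at most $n$, and all walks end almost surely. The expected number of deaths is at most the total deficit of the row sums, which is at most $\delta n$. Hence
$$\sum_W\lambda_W|\tau_W|\ge D.\tag{10}$$

*Step 2: loss.* Let $(i,s)$ be an open source edge with $i$ covered by $\tau_W$. Let $i=i_0,j_1,i_1,\dots,j_m$ be the corresponding walk. Suppose that

- $s(i_{t-1},j_t)\in\sigma_t$ for every $t$, and
- none of the target edges $(j_t,s)$ is lost for $M$.

For $t<m$ the column $j_t$ is matched, so $(j_t,s)$ is preserved and $M^{-1}(b_sj_t)=a_si_t$. The column $j_m$ is free, so $(j_m,s)$ is open and $b_sj_m\in J$. Also $a_si\in I$. Thus the word $W$ takes $a_si$ to $b_sj_m$, and $M\cup\tau_W$ preserves $(i,s)$.

Consequently, if $(i,s)$ becomes lost, then the walk either uses a pair $p\in\sigma_t$ with $sp\notin\sigma_t$, or visits a column $j$ with $(j,s)$ lost. Sum over $W,i,s$ with weights $\lambda_W\omega_s$. By Step 1 and (2), the first alternative contributes at most $n\sum_\sigma\lambda_\sigma E(\sigma)\le\delta n$. The second contributes at most $L_2$.

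An open edge can also become lost because its other end $a_si$ is covered. The same argument with $s^{-1}$ bounds this contribution by $\delta n+L_2$, since $\#\{p\in\sigma:s^{-1}p\notin\sigma\}=\#\{p\in\sigma:sp\notin\sigma\}$.

Exchanging rows with columns and reversing the words bounds the loss among target edges by $2(\delta n+L_1)$. Altogether,
$$\sum_W\lambda_W\operatorname{loss}(\tau_W)\le2\Lambda.\tag{11}$$

*Step 3: acceptance.* A walk from a uniformly random free row succeeds with word $W$ with probability $\lambda_W|\tau_W|/|I|$. By (10), it succeeds with probability at least $1/2$. By (10) and (11), the mean of $\operatorname{loss}(\tau)/|\tau|$ given success is at most $2\Lambda/D$. Markov's inequality shows that (7) then holds with probability at least $\gamma/(1+\gamma)$.

Each accepted piece thus needs $O(1/\gamma)$ walks in expectation, and each walk has expected length at most $n$. There are at most $n$ accepted pieces.

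*Step 4: total error.* Preserved edges remain preserved, so adding τ raises Λ by at most $\operatorname{loss}(\tau)$. By (7), it raises $\ln\Lambda$ by at most $2(1+\gamma)|\tau|/D$.

For every accepted piece except the last, $|\tau|/D\le\ln\big(D/(D-|\tau|)\big)$ and $D-|\tau|\ge\delta^{1/3}n/2$. These terms telescope to at most $\ln(2\delta^{-1/3})$. For the last piece, $|\tau|/D\le2$. So $\sum|\tau|/D\le1/\gamma$, and $\ln\Lambda$ grows in total by at most
$$2/\gamma+2=6+2\ln(2\delta^{-1/3}).$$

Initially $\Lambda=2\delta n$, so at the end $\Lambda=O(\delta^{1/3}n)$. The open source edges then have weight at most $|I|<\delta^{1/3}n$. Any completion of $M$ violates only lost or open source edges, so its energy is $O(\delta^{1/3})$. ∎
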